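\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Fair}{\textsc{Fair $k$-Division Under Conflicts}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\last}{last}

\title{Fair Allocation under Convex Bipartite\\ Conflict Constraints: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ indivisible items are shared among a fixed number $k$ of agents with additive nonnegative integer profits, and that every agent must receive an independent set of a conflict graph.
The goal is to make the smallest total profit of an agent as large as possible.
Chiarelli, Krnc, Milani\v{c}, Pferschy, and Schauer solved this problem for convex bipartite conflict graphs in time $\Oh(n^{3k+1}(Q+1)^{2k})$, where $Q$ is the largest value that an agent puts on the set of all items.
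We give a short proof of their theorem.
It consists of one observation and one recurrence, and it lowers the running time to $\Oh(n^{k+1}(Q+1)^{k})$.
The argument also applies to interval bigraphs given with an interval representation.
As a supplement, we derive from a single lemma their two further bounds, for graphs given with a clique-width expression with a bounded number of labels or with a tree decomposition of bounded independence number.
\end{abstract}

\noindent\textbf{Keywords:} fair division; conflict graph; convex bipartite graphs; dynamic programming; pseudo-polynomial algorithm.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 90C27, 05C85, 91B32, 90C39.

\section{Introduction}

When goods are distributed among several agents, some pairs of goods may be unsuitable for a common owner.
These pairs form the edges of a \emph{conflict graph}, and the admissible bundles are its independent sets.
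Chiarelli et al.~\cite{first} combined this restriction with the max-min objective of the Santa Claus problem~\cite{santa}.
For every fixed number $k\ge 2$ of agents, the resulting problem is weakly \textsf{NP}-hard without any conflicts and strongly \textsf{NP}-hard for bipartite conflict graphs~\cite{first}.
This raises the question of which classes of bipartite graphs admit a pseudo-polynomial algorithm.

Biconvex bipartite graphs were treated in~\cite{first}.
The larger class of convex bipartite graphs was settled by Chiarelli, Krnc, Milani\v{c}, Pferschy, and Schauer~\cite{source}, with a dynamic program whose description and verification take several pages.
We show that it is enough to hand out the items one at a time, in a suitable order, while remembering one index and one profit for each agent.

\subsection{Problem statement and results}

\begin{definition}
Let $G=(V,E)$ be a graph and let $p_1,\ldots,p_k:V\to\mathbb{Z}_+$ be profit functions, with $p_j(X)=\sum_{v\in X}p_j(v)$ for $X\subseteq V$.
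We call $(X_1,\ldots,X_k)$ a \emph{partial $k$-coloring} of $G$ if the sets $X_j\subseteq V$ are independent and no two of them meet.
Its \emph{profit profile} is $(p_1(X_1),\ldots,p_k(X_k))$, and its \emph{satisfaction level} is $\min_j p_j(X_j)$.
\end{definition}

\noindent\Fair\\[1ex]
\begin{tabular}{ll}
\textbf{Input:} & A conflict graph $G=(V,E)$ and profit functions $p_1,\ldots,p_k$ on $V$.\\
\textbf{Task:} & Find a partial $k$-coloring of $G$ whose satisfaction level is largest.
\end{tabular}

\medskip
Throughout, $n=|V|$ and $Q=\max_j p_j(V)$.
The main result of~\cite{source} is the time bound $\Oh(n^{3k+1}(Q+1)^{2k})$ for convex bipartite conflict graphs (Theorem~2 there for connected graphs, Corollary~3 in general).
In Section~\ref{sec:convex} we prove the bound $\Oh(n^{k+1}(Q+1)^k)$ for the same class.
The only external tool is the standard algorithm for finding a convex ordering, which is also used in~\cite{source}.

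Two routes to pseudo-polynomial solvability appear in~\cite{source}.
The one carried out there follows D\'iaz, Diner, Serna, and Serra~\cite{diaz} and adds a block of vertices from both sides of the bipartition in each step.
To deal with a block, it guesses a second vertex for every agent, modifies the profits, solves an auxiliary instance without conflicts, and verifies that the resulting pieces fit together.
A further step merges the connected components.
None of these steps occurs in our proof.

The other route is indicated in the conclusions of~\cite{source}, where it is attributed to a reviewer and no running time is stated.
Convex bipartite graphs, and more generally interval bigraphs, have thinness at most two~\cite{brito}, so one can adapt the general framework of Bonomo and de Estrada~\cite{thin}.
That framework keeps information on both classes of a $2$-thin representation for every color.
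We use neither the representation nor the framework, and we track only one side of the bipartition: in our order, a vertex of the other side never restricts a later choice.
Interval bigraphs with a given interval representation are still covered (Corollary~\ref{cor:bigraph}).

The ingredients of our proof are known.
The vertex order, and the nestedness of neighborhoods behind our Observation, are due to Belmonte and Vatshelle~\cite[proof of Theorem~3.14]{bv}, who used them to bound the boolean-width of convex bipartite graphs.
The index that we store is the one that labels the tables in~\cite{source}.
Extending profit profiles by one vertex at a time is the method used for cocomparability graphs in~\cite{first}.
Our contribution is to combine these into a direct proof, which also yields the better bound.

Sections~\ref{sec:cw} and~\ref{sec:tin} are not needed for the main result.
They give short proofs of the two remaining theorems of~\cite{source}, for graphs supplied with an $\ell$-expression or with a tree decomposition of independence number at most $\ell$.

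\subsection{Definitions and notation}\label{sec:def}

We write $[k]=\{1,\ldots,k\}$ and $\mathbb{Z}_+=\{0,1,2,\ldots\}$.
Graphs are finite and simple, $N(v)$ is the neighborhood of a vertex $v$, and $G[X]$ is the subgraph induced by $X$.
In time bounds, $k$ and $\ell$ are constants, and arithmetic operations and table accesses have unit cost.

A graph is \emph{convex bipartite} if it has a bipartition $(A,B)$ and an ordering $a_1,\ldots,a_s$ of $A$ in which $N(b)$ is consecutive for each $b\in B$.
For a given bipartition, the algorithm of Booth and Lueker~\cite{bl} finds such an ordering, or reports that there is none, in linear time.
If $A$ is not specified, we try both sides in each component and concatenate the orderings.
Isolated vertices can be moved to the end of $A$.
Thus, after $\Oh(n^2)$ preprocessing time, we have for every $b\in B$ indices $1\le b^-\le b^+\le s$ with
\[
N(b)=\{a_r \mid b^-\le r\le b^+\}.
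\]

\section{Convex bipartite graphs}\label{sec:convex}

\begin{theorem}\label{thm:convex}
Fix $k\ge 1$.
On convex bipartite conflict graphs, connected or not, \Fair{} can be solved in time $\Oh(n^{k+1}(Q+1)^k)$.
\end{theorem}

\begin{proof}
Write down $a_1,\ldots,a_s$ and insert directly after each $a_r$, in any order, all $b\in B$ with $b^+=r$.
Let $v_1,\ldots,v_n$ be the resulting list.
For $X\subseteq V$, let $\last(X)$ be the largest $r$ with $a_r\in X$, or $0$ if $X\cap A=\emptyset$.

\medskip
\noindent\textbf{Observation.}
Let $X\subseteq\{v_1,\ldots,v_{i-1}\}$.
If $v_i\in A$, then $v_i$ has no neighbor in $X$.
If $v_i=b\in B$, then $v_i$ has no neighbor in $X$ if and only if $\last(X)<b^-$.

\medskip
Indeed, every vertex of $B$ is listed after all its neighbors, which gives the first claim.
The vertices of $A$ listed before $b$ are $a_1,\ldots,a_{b^+}$, and $b$ is adjacent to exactly those of index at least $b^-$, which gives the second.

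\paragraph{Computation of the states.}
The \emph{state} of a partial $k$-coloring $(X_1,\ldots,X_k)$ is the $k$-tuple whose $j$-th entry is the pair $(\last(X_j),p_j(X_j))$.
Let $S_i$ be the set of states of the partial $k$-colorings of $G_i=G[\{v_1,\ldots,v_i\}]$.
In particular, $S_0$ contains only the all-zero state.

The partial $k$-colorings of $G_i$ are obtained from those of $G_{i-1}$ by either leaving $v_i$ unassigned or adding it to one set $X_j$ in which it has no neighbor.
By the Observation, $S_i$ therefore consists of the states in $S_{i-1}$ and of all states obtained from them by choosing one $j\in[k]$ and replacing the $j$-th pair $(m,q)$ with
\begin{equation}\label{eq:step}
\begin{cases}
(r,\;q+p_j(v_i)) & \text{if } v_i=a_r,\\
(m,\;q+p_j(v_i)) & \text{if } v_i=b\in B \text{ and } m<b^-.
\end{cases}
\end{equation}
If neither case applies, this $j$ cannot be chosen.

We compute $S_1,\ldots,S_n$ by this rule, storing with each state one predecessor and the agent, if any, who received $v_i$.
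Since $G_n=G$, a state in $S_n$ whose smallest profit is largest gives the optimal satisfaction level.
Following the predecessors recovers a partial $k$-coloring with that state.

\paragraph{Time complexity analysis.}
Each $S_i$ is kept in a table with $(n+1)^k(Q+1)^k$ cells, and each state has at most $k+1$ successors.
The $n$ rounds thus take time $\Oh(n^{k+1}(Q+1)^k)$, which also covers the preprocessing and the construction of the list.
\end{proof}

The same proof works for a larger class.
An \emph{interval bigraph} is a graph with a bipartition $(A,B)$ and an \emph{interval representation}, that is, an interval $[v^-,v^+]$ for each vertex $v$, such that $a\in A$ and $b\in B$ are adjacent exactly when their intervals meet.

\begin{corollary}\label{cor:bigraph}
For fixed $k\ge1$, the bound of Theorem~\ref{thm:convex} also holds for interval bigraphs given with an interval representation.
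\end{corollary}

\begin{proof}
Replace the endpoints by their ranks, so that they lie in $[2n]$.
Sort the vertices using the key $a^-$ for $a\in A$ and the key $b^+$ for $b\in B$, placing vertices of $A$ first in a tie.
The intervals of $a$ and $b$ meet if and only if $a^-\le b^+$ and $a^+\ge b^-$, that is, if and only if $a$ precedes $b$ and $a^+\ge b^-$.
Hence the Observation holds with $\last(X)=\max(\{0\}\cup\{a^+\mid a\in X\cap A\})$.
The rest of the proof is unchanged, except that $m$ ranges up to $2n$ and that, for $v_i=a\in A$, the entry $r$ in~\eqref{eq:step} becomes $\max\{m,a^+\}$.
\end{proof}

\section{Graphs of bounded clique-width}\label{sec:cw}

Recurrence~\eqref{eq:step} runs $k$ copies of a procedure that builds one independent set, and it lets at most one copy take each item.
The same can be done along a tree.
This is the usual product construction for tree automata.
It was used in a similar way to compute diverse solutions by Baste et al.~\cite{baste} and by Drabik and Masa\v{r}\'ik~\cite{drabik}.

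Let $T$ be a rooted tree with at most two children per node, and let $T_t$ be the subtree rooted at $t$.
Suppose that each vertex of $G$ is \emph{owned} by exactly one node and that no node owns two vertices.
Each node $t$ has a list of \emph{rules}.
A rule has one input symbol for each child of $t$ and one output symbol, and it may \emph{take} the vertex owned by $t$, if there is one.
A \emph{run} on $T_t$ chooses a rule at every node of $T_t$ so that the inputs at each node are the outputs at its children.
We call these data a \emph{scheme} for $G$ if the sets of vertices taken by the runs on $T$ are exactly the independent sets of $G$.
The scheme has \emph{width at most $R$} if every node has at most $R$ rules and the symbols are encoded by integers in $[R]$.

\begin{lemma}\label{lem:product}
Fix $k\ge1$.
Given a scheme for $G$ with $M$ nodes and width at most $R$, \Fair{} can be solved in time $\Oh(MR^k(Q+1)^{2k})$.
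\end{lemma}

\begin{proof}
Call $k$ runs \emph{disjoint} if no vertex is taken by two of them.
The partial $k$-colorings of $G$ are exactly the tuples of sets taken by $k$ disjoint runs on $T$.
For a node $t$ and $x\in[R]^k$, let $P_t(x)$ be the set of profit profiles of $k$ disjoint runs on $T_t$ whose outputs at $t$ are $x$.

Every vertex has a single owner.
Hence $k$ disjoint runs on $T_t$ amount to $k$ rules at $t$, at most one of which takes a vertex, together with $k$ disjoint runs on the subtree of each child whose outputs match the inputs of these rules.
The profits of these parts add up.
So we obtain all sets $P_t(x)$ from the tables of the children by going through at most $R^k$ tuples of rules and, for each, at most $(Q+1)^{2k}$ choices of one profile per child.
We do this from the leaves upwards and store one origin for each profile.
Finally, we select a best profile at the root and trace it back.
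\end{proof}

An \emph{$\ell$-expression} builds a graph with vertex labels in $[\ell]$ by four operations: creating a vertex $v$ with label $i$, written $i(v)$; disjoint union $\oplus$; joining all vertices labeled $i$ to all vertices labeled $j\ne i$, written $\eta_{i,j}$; and changing label $i$ into $j$, written $\rho_{i\to j}$.
The \emph{clique-width} of $G$ is the least $\ell$ for which $G$ has such an expression.
The next result is~\cite[Theorem~4]{source}.
The scheme in its proof is the standard dynamic program for independent sets (see, e.g.,~\cite{gurski}).

\begin{theorem}\label{thm:cw}
Fix $k,\ell\ge1$.
If the conflict graph is given by an $\ell$-expression $\sigma$ of length $|\sigma|$, then \Fair{} can be solved in time $\Oh(4^{k\ell}|\sigma|(Q+1)^{2k})$.
\end{theorem}

\begin{proof}
Let $T$ be the parse tree of $\sigma$, where the leaf $i(v)$ owns $v$.
The symbols are the subsets $L,L'\subseteq[\ell]$, and the rules are as follows.
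\begin{itemize}
\item At $i(v)$: take $v$ and output $\{i\}$, or take nothing and output $\emptyset$.
\item At $\oplus$: on inputs $L$ and $L'$, output $L\cup L'$.
\item At $\eta_{i,j}$: on input $L$ with $\{i,j\}\not\subseteq L$, output $L$.
\item At $\rho_{i\to j}$: on input $L$, output the image of $L$ under the relabeling.
\end{itemize}
Only $\eta_{i,j}$ creates edges, and an independent set stays independent under this operation exactly when it does not carry both labels $i$ and $j$.
By induction, the runs on $T_t$ take exactly the independent sets of the graph built at $t$, and each run outputs the set of labels of the vertices it takes.
We have thus listed, in time $\Oh(4^\ell|\sigma|)$, a scheme with $\Oh(|\sigma|)$ nodes and width at most $4^\ell$.
Now apply Lemma~\ref{lem:product}.
\end{proof}

\section{Graphs of bounded tree-independence number}\label{sec:tin}

In a \emph{tree decomposition} of $G$, the nodes $t$ of a tree carry \emph{bags} $B_t\subseteq V$.
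Each edge must lie within a bag, and the nodes whose bags contain any given vertex must form a nonempty subtree.
The \emph{independence number} of the decomposition is the largest size of an independent set inside a bag.
Its minimum over all decompositions is the \emph{tree-independence number} of $G$~\cite{dms,yolov}.

Since $b+n\le 2bn$ for positive integers $b$ and $n$, the next result implies the bound $\Oh(bn^{k\ell+1}(Q+1)^{2k})$ of~\cite[Theorem~5]{source}.
As in~\cite{dms,source}, we enumerate the independent subsets of the bags.

\begin{theorem}\label{thm:tin}
Fix $k,\ell\ge1$.
If the conflict graph comes with a tree decomposition that has $b$ bags and independence number at most $\ell$, then \Fair{} can be solved in time $\Oh((b+n)n^{k\ell}(Q+1)^{2k})$.
\end{theorem}

\begin{proof}
Root the tree.
For each vertex $v$, attach a new leaf with bag $\{v\}$ to a node whose bag contains $v$, and let this leaf own $v$.
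Replace each node with $d>2$ children by a path of $d-1$ copies of it, distributing the children so that every copy has two children in the new tree.
The result is a tree decomposition with $\Oh(b+n)$ nodes and independence number at most $\ell$.

A node $t$ gets one rule for each independent set $I\subseteq B_t$.
Its input for a child $c$ is $I\cap B_c$.
Its output is $I\cap B_u$ if $t$ has parent $u$, and $\emptyset$ if $t$ is the root.
It takes the vertex owned by $t$, if any, exactly when that vertex is in $I$.

A run on the whole tree is then a choice of independent sets $I_t\subseteq B_t$ such that adjacent nodes agree on the vertices common to their bags.
The nodes whose bags contain a vertex $v$ form a subtree, so they all agree with the owner of $v$.
Hence the set $X$ of taken vertices satisfies $X\cap B_t=I_t$ for all $t$.
As every edge lies within a bag, $X$ is independent.
Conversely, every independent set $X$ is taken by the run with $I_t=X\cap B_t$.
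So we have a scheme for $G$.

\paragraph{Time complexity analysis.}
Rules and symbols are indexed by sets of at most $\ell$ vertices, which we encode as sorted $\ell$-tuples padded with zeros.
The width is therefore at most $(n+1)^\ell$.
With an adjacency matrix and a membership table for each bag, the scheme can be listed in time $\Oh((b+n)n^\ell)$.
Lemma~\ref{lem:product} gives the claimed bound.
\end{proof}

\section{Conclusions}

For a fixed number of agents, \Fair{} on convex bipartite graphs can be solved in one pass over the items.
In the order used, a vertex of $A$ is never blocked by an earlier choice, and a single comparison decides whether a vertex of $B$ is blocked.
This proves the main theorem of~\cite{source}, with the exponent of $n$ reduced from $3k+1$ to $k+1$ and that of $Q+1$ from $2k$ to $k$.

The argument extends to interval bigraphs with a given representation.
It does not settle the case of chordal bipartite graphs, which was posed as an open problem in~\cite{source}.

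\end{document}
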